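# Gradient Training of Generative Adversarial Nets Attains the Minimax Rate under Huber's Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators defined by generative adversarial nets (GANs) are known to be minimax optimal, provided that a nonconvex-nonconcave game is solved exactly. We prove that gradient descent-ascent itself produces an optimal estimator. For suitable discriminator networks, outliers cannot create harmful stationary points: within a dimension-free neighborhood of the truth, every stationary discriminator moves the generator in the right direction until the statistical error is reached. This holds for all smooth proper scoring rules with positive curvature at $1/2$, including the one used in the original GAN, and for general smooth generators. For a $p$-dimensional Gaussian with unknown mean and covariance, annealing the instance noise makes the convergence global. Polynomially many stochastic gradient steps then give the minimax Frobenius rate $p/\sqrt n+\epsilon$, with no logarithmic factor and no knowledge of the contamination proportion $\epsilon$. The result extends to the scatter matrix of an elliptical distribution without moment assumptions.

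## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from Huber's contamination model [16],
$$P=(1-\epsilon)P_*+\epsilon Q, \tag{1}$$
where $Q$ is arbitrary. The central case is $P_*=N(\mu,\Sigma)$ in $\mathbb R^p$. Chen, Gao and Ren [5] showed that the minimax rate is $\sqrt{p/n}+\epsilon$, both for $\mu$ and for $\Sigma$ in operator norm. Their general lower bound gives $p/\sqrt n+\epsilon$ in Frobenius norm. The contamination term is thus of order $\epsilon$ in every dimension. However, their estimators maximize depth functions, which are computationally intractable.

Gao, Liu, Yao and Zhu [12] and Gao, Yao and Zhu [13] proposed replacing depth by a GAN [15], so that optimal robust estimators could be computed by ordinary gradient training. Their experiments support this proposal. Their theorems, on the other hand, concern the exact solution of the minimax game and do not cover the output of training. The difference matters, because a discriminator caught at a local maximum can mislead the generator [12], and the adversary who chooses $Q$ also shapes the landscape.

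This paper proves that gradient training succeeds for appropriate networks. Suppose that the discriminator applies a bounded increasing activation to a score $q(x)$. An outlier can have an enormous effect on the gradient with respect to $q$. Along a *nonnegative* direction $h$, however, this effect has a known sign: raising the score can only raise the reward earned on a real observation, whether or not it is an outlier. Hence outliers cannot cancel the ascent offered by a nonnegative function that separates the generator from $P_*$. It therefore suffices that the network can represent one such function, and that its scores are normalized on the clean data.

**Main Contributions.**

- We prove a landscape theorem for GANs under contamination (Theorem 2.1). Within a constant distance of the truth, every stationary point of the game is an accurate estimator. The last iterate of alternating stochastic gradient descent-ascent reaches the same accuracy (Theorem 2.2). No likelihood is evaluated.
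- We show that the one-hidden-layer class of [13] has spurious local equilibria at every covariance matrix, and we give two networks to which the landscape theorem applies. One has square units and gives the optimal dependence on both $n$ and $\epsilon$. The other has a random ReLU layer and gives the optimal dependence on $\epsilon$.
- We prove global convergence in polynomial time for Gaussian models (Theorem 4.1). The error is $O(\sqrt{p/n}+\epsilon)$ for the mean when the covariance is known, and $O(p/\sqrt n+\epsilon)$ for the mean and the covariance in Frobenius norm. Both rates are minimax. Theorem 5.1 treats elliptical distributions.

The results have three limitations. First, the polynomials in the running time have high degree, and we do not optimize them. Second, $\epsilon$ must be below a small constant. Third, our covariance bound matches the *operator* norm rate of [13] only when $n\gtrsim p^2/\epsilon^2$. Some restriction of the last kind appears necessary, since statistical query and low-degree lower bounds indicate that efficient algorithms need nearly $p^2$ observations in operator norm when $\epsilon$ is constant [7, 11].

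**Connections to the Literature.** Later analyses of robust GANs [25, 26] also assume an exact solution of the game. The closest work on computation is that of Wang and Tan [24]. Their spline discriminators make the inner problem concave, but the outer problem remains nonconvex and the contamination term in their Frobenius bound grows with $p$. For clean data, convergence of GAN training was proved for one-layer generators in [18, 20]. Benign landscapes in robust estimation were found in [6, 27] for a different problem, the optimization of weights on the observations, with error bounds larger than order $\epsilon$.

Outside the GAN literature, efficient robust estimation began with [8, 19]. Diakonikolas et al. [9] used the fact that Huber's adversary can only add mass to obtain error $O(\epsilon)$. Their running time is polynomial for the mean and quasi-polynomial in $1/\epsilon$ for the covariance. The algorithm for the mean was made almost linear in time, and sample optimal up to logarithms, in [10]. As a by-product, Theorem 4.1 removes the quasi-polynomial dependence in [9]. Novikov [21] gave nearly optimal efficient scatter estimators based on spatial signs, which we also use.

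Several of our tools are borrowed. These are the matching of discriminators to generators [1], the factorization of a semidefinite variable [4], the argument that gradient iterates either improve or stay localized [17], random features [22], and annealed instance noise [23].

**Paper Organization.** Section 2 gives the general theory, and Section 3 constructs the networks. Sections 4 and 5 treat Gaussian and elliptical models. All proofs are in Section 6.

**Notation.** We write $Pg=\int g\,dP$, and $\mathbb P_n$ is the empirical measure. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$. For a function, $\|g\|_k$ is the $L^k$ norm under the reference distribution $P_0$ introduced below. Let $\mathsf{sigmoid}(y)=1/(1+e^{-y})$ and $\mathsf{ReLU}(y)=\max(y,0)$. Positive constants $c$ and $C$ may change between lines, and depend only on the scoring rule and on the constant $K$ in our conditions. Failure probabilities $\beta$ lie in $(0,1/2)$. Running times refer to real arithmetic, with random draws and matrix square roots available at polynomial cost.

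## 2 An Optimization Framework for Proper Scoring Rules

Consider a generator $\{P_\theta\}$ indexed by a Euclidean parameter. The clean distribution is $P_*=P_{\theta^*}$, and we put $\Delta(\theta)=\|\theta-\theta^*\|$. Besides (1), we occasionally consider the larger model
$$\mathsf{TV}(P,P_*)\le\epsilon. \tag{2}$$

### 2.1 The Objective

As in [13], we take a proper scoring rule in its Savage form,
$$S(t,1)=G(t)+(1-t)G'(t),\qquad S(t,0)=G(t)-tG'(t).$$
Throughout, $G$ is three times continuously differentiable near $1/2$ and $G''(1/2)>0$. This includes the log, quadratic and boosting scores, and the whole Beta family.

Let $\mathcal H$ be a convex class of functions. Our discriminators are
$$T_q(x)=\mathsf{sigmoid}\big(\kappa\,\psi(rq(x))\big),\qquad q\in\mathcal H,\quad \kappa=n^{-1/2},$$
where $r$ is a small constant. The activation $\psi(y)$ is either $\tanh y$ or $1-(1+2y)^{-1/2}$. The second is used only for $y\ge0$. Both satisfy
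$$\psi(0)=0,\quad \psi'(0)=1,\quad 0\le\psi'\le1,\quad |\psi|\le 1,\quad |y\psi'(y)|\le1,\quad |\psi''|\le3. \tag{3}$$
The generator minimizes, and the discriminator maximizes, the usual objective. We rescale it as
$$F(\theta,q)=\frac{8}{\kappa G''(1/2)}\Big[\mathbb P_nS(T_q,1)+P_\theta S(T_q,0)-2G(1/2)\Big].$$
Stationarity of the discriminator is measured by
$$\mathsf{gap}(\theta,q)=\sup_{h\in\mathcal H}\frac{d}{ds}F\big(\theta,q+s(h-q)\big)\Big|_{s=0}.$$
This quantity is nonnegative, and it vanishes at every local maximum over $\mathcal H$.

### 2.2 Nonnegative Witnesses

Fix $K\ge2$ and let $\Theta=\{\theta:\Delta(\theta)\le1/K\}$.

**Condition 2.1.** *There is a distribution $P_0$ such that, on a neighborhood of $\Theta$, the density $\ell_\theta=dP_\theta/dP_0$ is twice continuously differentiable in $\theta$. Moreover, $\|\ell_\theta\|_4$, $\|\partial_e\ell_\theta\|_4$ and $\|\partial_e^2\ell_\theta\|_4$ are at most $K$ there, for every unit direction $e$.*

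This condition may be checked on a larger space containing latent variables that the discriminator does not see. For example, it holds for a neural generator $g_\theta(Z)+N(0,I_p)$ whose first two directional derivatives in $\theta$ are uniformly bounded. Indeed, given $Z$, the log likelihood ratio and its derivatives are Gaussian with bounded mean and variance.

**Condition 2.2.** *Every $q\in\mathcal H$ satisfies $\|q\|_2\le K$. For each $\theta\in\Theta$, the class contains a witness $h_\theta$ such that*
$$h_\theta(x)\ge0\ \text{ for all }x,\qquad \|h_\theta\|_{10}\le K,\qquad (P_*-P_\theta)h_\theta\ge\Delta(\theta)/K.$$

The witness is used only in the analysis. We call the sample *$\delta$-regular* if, for all $q\in\mathcal H$ and $\theta\in\Theta$,
$$|(\mathbb P_n-P_*)\psi(rq)|\le\delta,\qquad |(\mathbb P_n-P_*)[rq\,\psi'(rq)]|\le\delta,\qquad (\mathbb P_n-P_*)[\psi'(rq)h_\theta]\ge-\delta. \tag{4}$$
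The first two functions are bounded. The third need not be, but it is nonnegative and only a lower bound is required. For this reason, contamination of the form (1) contributes only $O(\epsilon)$ to $\delta$.

### 2.3 The Landscape

Set $r=1/(64K^7)$, $a=r/(2K)$ and $\rho=a/(4K)$.

**Theorem 2.1.** *Assume Conditions 2.1 and 2.2, and let the sample be $\delta$-regular with $\kappa\le\delta\le c$. For all $\theta\in\Theta$ and $q\in\mathcal H$,*
$$a\Delta(\theta)-\mathsf{gap}(\theta,q)-C\delta\ \le\ F(\theta,q)\ \le\ K\Delta(\theta)+C\delta, \tag{5}$$
$$\langle\nabla_\theta F(\theta,q),\theta-\theta^*\rangle\ \ge\ F(\theta,q)-K\Delta(\theta)^2-C\delta. \tag{6}$$
*In particular, if $\Delta(\theta)\le2\rho$, $\mathsf{gap}(\theta,q)=0$ and $\nabla_\theta F(\theta,q)=0$, then $\Delta(\theta)\le C\delta$.*

By (5), every stationary discriminator attains the global maximum up to a constant factor and an additive $O(\delta)$. By (6), the gradient it supplies moves the generator toward $\theta^*$.

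### 2.4 Gradient Descent-Ascent

Call a discriminator update $q\mapsto q^+$ at $\theta$ *$\iota$-effective* if $F(\theta,q^+)\ge F(\theta,q)-\kappa$, and if
$$F(\theta,q^+)\ge F(\theta,q)+\iota\quad\text{whenever }\mathsf{gap}(\theta,q)\ge\kappa.$$
For both networks of Section 3, stochastic gradient ascent has this property with $\iota=1/\mathrm{poly}(n)$.

> **Algorithm 1.** Start from $\theta_0$ and any $q_0\in\mathcal H$. For $t=0,1,\dots$:
> 1. Obtain $q_{t+1}$ from $q_t$ by one discriminator update at $\theta_t$.
> 2. Set $\theta_{t+1}=\theta_t-\gamma\hat g_t$, where $\hat g_t$ estimates $\nabla_\theta F(\theta_t,q_{t+1})$ to within $\kappa$.

**Theorem 2.2.** *In the setting of Theorem 2.1, suppose that $\Delta(\theta_0)\le\rho$, that the updates are $\iota$-effective with $0<\iota\le\kappa$, and that $0<\gamma\le c\iota$. Then $\Delta(\theta_t)\le C\delta$ for all $t\ge C/\gamma$.*

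From now on we take $\gamma=c\iota$ and stop after $\lceil C/\gamma\rceil$ iterations. None of these choices involves $\epsilon$.

## 3 Network Structures for Gradient Training

### 3.1 An Inappropriate Network Structure

The class $\mathcal T_3$ of [13] consists of the networks
$$T(x)=\mathsf{sigmoid}\Big(\sum_{j=1}^Hw_j\,\mathsf{sigmoid}(u_j^Tx+b_j)\Big),\qquad \sum_j|w_j|\le\kappa.$$
Its global solution is a minimax optimal estimator [13, Theorem 3.1]. Its local solutions need not contain any information.

**Proposition 3.1.** *Let $H\ge2$, $\kappa,M>0$ and $\epsilon\in(0,1)$, and let $P_*=N(0,\Sigma)$. There are a contamination $Q$ and network weights with the following property. For every covariance matrix $\Gamma\preceq MI_p$, the weights locally maximize*
$$P\log T+N(0,\Gamma)\log(1-T),$$
*and $\Gamma$ minimizes this objective given the weights.*

### 3.2 Appropriate Network Structures

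Our first network takes as input a fixed feature vector $\phi(x)=(1,\varphi(x))\in\mathbb R^m$ whose mean identifies the parameter.

**Condition 3.1.** *We have $\|v^T\phi\|_{20}\le K$ for all unit vectors $v$, and $\|P_*\varphi-P_\theta\varphi\|\ge\Delta(\theta)/K$ for all $\theta\in\Theta$.*

Let $\psi(y)=1-(1+2y)^{-1/2}$ and $\lambda=1/(4mK^8)$, and define
$$\mathcal H_{\rm sq}=\Big\{q_W(x)=\frac{\|W\phi(x)\|^2}{\|W\|_{\rm F}^2}+\lambda\|\phi(x)\|^2:\ 0\ne W\in\mathbb R^{m\times m}\Big\}.$$
This is a layer of $m$ square units with normalized weights. It is a convex class, since it equals $\{\phi^T(A+\lambda I)\phi:A\succeq0,\ \mathrm{tr}A=1\}$. Local maxima in $W$ have zero gap. Indeed, if $W=OA^{1/2}$ with $O$ orthogonal, then every nearby $A'$ is realized by the nearby weights $OA'^{1/2}$.

Let $N=\lceil C(m^2+n)\rceil$. One *update* first adds independent $\mathrm{Uniform}[-N^{-12},N^{-12}]$ noise to the entries of $W$. It then takes $N^3$ minibatch gradient ascent steps of size $1/(2N)$. We keep $\|W\|_{\rm F}=1$ by rescaling after each operation.

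**Theorem 3.1.** *Assume model (1) and Conditions 2.1 and 3.1. Suppose that*
$$\delta=\epsilon+\sqrt{\frac{m+\log(1/\beta)}n}\le c.$$
*Then $\mathcal H_{\rm sq}$ satisfies Condition 2.2 with a constant $K'$ depending only on $K$. Define $r$ and $\rho$ from $K'$, and use minibatches of size $\mathrm{poly}(n)$. With probability at least $1-\beta$, the sample is $C\delta$-regular, so that Theorem 2.1 applies. Moreover, on the same event, Algorithm 1 started from $\Delta(\theta_0)\le\rho$ returns*
$$\|\hat\theta-\theta^*\|\le C\delta$$
*after $\mathrm{poly}(n)$ gradient steps.*

Square units are not essential for the dependence on $\epsilon$. Let $P_0=N(0,I_p)$, and let $\bar x$ be $x$ with each coordinate clipped to $[-C_0\sqrt p,C_0\sqrt p]$, for a large constant $C_0$. Thus $\|\bar x\|\le R:=C_0p$. Draw $u_l$ uniformly from the unit sphere and $b_l$ uniformly from $[-2R,2R]$, all independently, and put
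$$\Phi(x)=\big(\mathsf{ReLU}(u_l^T\bar x+b_l)\big)_{l=1}^H.$$
Let $\hat\Omega$ be the average of $\Phi\Phi^T$ over a reference batch of size $\mathrm{poly}(n)$ drawn from $P_0$. Take $\psi=\tanh$ and
$$\mathcal H_{\rm relu}=\big\{q_w(x)=w^T(I+\hat\Omega)^{-1/2}\Phi(x):\|w\|\le1\big\}.$$
Since $\tanh$ is a rescaled sigmoid, $T_q$ has the ReLU–sigmoid–sigmoid form of the class $\mathcal T_4$ in [13]. It differs in having clipped inputs, a fixed random bottom layer with intercepts, and whitening in place of an $\ell_1$ constraint. One *update* is a single projected minibatch gradient step in $w$, of size $c/(HR^2)$.

**Theorem 3.2.** *Assume model (1), and let Conditions 2.1 and 3.1 hold with $P_0=N(0,I_p)$ and $\varphi(x)=(x,xx^T-I_p)$. Take $H=\lceil(2p)^{C}\log(2/\beta)\rceil$. With probability at least $1-\beta$, the conclusions of Theorem 3.1 hold for $\mathcal H_{\rm relu}$ with*
$$\delta=\epsilon+\frac{(2p)^{C'}\log(2/\beta)}{\sqrt n},$$
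*provided that $\delta\le c$.*

## 4 Global Convergence for Mean and Covariance

Let $P_*=N(\mu,\Sigma)$, where $\|\mu\|^2\le M$ and $M^{-1}I_p\preceq\Sigma\preceq MI_p$. The number $M\ge1$ may be very large. We use the affine invariant loss
$$d(\hat\mu,\hat\Sigma;\mu,\Sigma)=\|\Sigma^{-1/2}(\hat\mu-\mu)\|+\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_p\|_{\rm F}.$$
The generator is $\eta+BZ$, with $Z\sim N(0,I_p)$ and $B$ symmetric. The features are $\varphi(x)=(x,xx^T-I_p)$.

Adding Gaussian noise to the data preserves the contamination model. With enough noise, the clean distribution is close to a known one, so the initial condition of Theorem 2.2 holds. We then reduce the noise gradually. Put $J=\lceil\log_2(CM^2\sqrt p)\rceil$, $\sigma_j^2=2^{J-j}/M$ for $0\le j\le J$, and $\sigma_{J+1}=0$.

> **Algorithm 2.** Set $\mu_0=0$ and $\Gamma_0=\sigma_0^2I_p$. For $j=0,\dots,J+1$:
> 1. Form the data $\Gamma_j^{-1/2}(X_i+\sigma_jZ_{ij}-\mu_j)$, where the $Z_{ij}$ are independent $N(0,I_p)$ vectors.
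> 2. Run Algorithm 1 on these data from $(\eta,B)=(0,I_p)$, obtaining $(\hat\eta,\hat B)$.
> 3. Set $\hat\mu=\mu_j+\Gamma_j^{1/2}\hat\eta$ and $\hat\Sigma=\Gamma_j^{1/2}\hat B^2\Gamma_j^{1/2}$.
> 4. If $j\le J$, set $\mu_{j+1}=\hat\mu$ and $\Gamma_{j+1}=\hat\Sigma-(\sigma_j^2-\sigma_{j+1}^2)I_p$.
>
> Return the last $(\hat\mu,\hat\Sigma)$.

When $\Sigma=I_p$ is known, we instead fix $B=I_p$ and $\Gamma_j=(1+\sigma_j^2)I_p$, and use $\varphi(x)=x$.

**Theorem 4.1.** *Define $\delta(\beta)$ by the following table.*

| Case | Unknown | Model | Network | $\delta(\beta)$ |
|---|---|---|---|---|
| (a) | $\mu,\Sigma$ | (1) | $\mathcal H_{\rm sq}$ | $\epsilon+\sqrt{(p^2+\log(1/\beta))/n}$ |
| (b) | $\mu$ | (1) | $\mathcal H_{\rm sq}$ | $\epsilon+\sqrt{(p+\log(1/\beta))/n}$ |
| (c) | $\mu,\Sigma$ | (1) | $\mathcal H_{\rm relu}$ | $\epsilon+(2p)^{C}\log(2J/\beta)/\sqrt n$ |
| (d) | $\mu,\Sigma$ | (2) | $\mathcal H_{\rm sq}$ | $\epsilon\log^2(e/\epsilon)+\sqrt{(p^2+\log(1/\beta))/n}$ |

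*Suppose that $\delta(\beta/J)\le c$. Then Algorithm 2 runs in time $J\cdot\mathrm{poly}(n)$, and*
$$d(\hat\mu,\hat\Sigma;\mu,\Sigma)\le C\delta(\beta)$$
*with probability at least $1-\beta$. The constants depend only on the scoring rule.*

Cases (a) and (b) are minimax optimal. Cases (a) and (d) use the same algorithm with the same tuning. Some loss in (d) is expected, since error $O(\epsilon)$ under (2) is impossible for efficient statistical query algorithms [11]. The exact GAN solutions of [13] have the same rate under (1) and (2), so the difference between the two models appears only when computation is considered.

The lower bound on $\Sigma$ is needed only for the relative loss. Without it, stopping at $\sigma_j^2\asymp M$ and subtracting $\sigma_j^2I_p$ gives $\|\hat\Sigma-\Sigma\|_{\rm F}\le CM\delta(\beta)$, by the same proof.

## 5 Elliptical Distributions

Let $p\ge2$, and let $P_*$ be the law of $\xi\Sigma^{1/2}U$. Here $U$ is uniform on the unit sphere, and $\xi>0$ is independent of $U$ with an arbitrary unknown distribution. The scatter matrix is identified up to scale. An unknown location can be removed by taking differences of disjoint pairs, which at most doubles $\epsilon$. Any observation equal to zero is replaced by a fixed unit vector.

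The law of $X/\|X\|$ does not depend on $\xi$, so the generator does not have to learn $\xi$. We use $\mathcal H_{\rm sq}$ with
$$\text{the generator } BZ\quad(B=B^T,\ \mathrm{tr}B=p),\qquad \varphi(x)=p\,\frac{xx^T}{\|x\|^2}-I_p. \tag{7}$$

**Theorem 5.1.** *Assume model (1), and suppose that $\delta=\epsilon+\sqrt{(p^2+\log(1/\beta))/n}\le c$.*

*(i) There is a constant $c_1>0$ such that the following holds whenever $\|\Sigma-I_p\|_{\rm F}\le c_1$. Algorithm 1 for (7), started at $B=I_p$, gives in time $\mathrm{poly}(n)$ an estimator $\hat\Sigma=\hat B^2$ that satisfies*
$$\min_{t>0}\|t\,\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_p\|_{\rm F}\le C\delta \tag{8}$$
*with probability at least $1-\beta$.*

*(ii) Suppose instead that $\mathrm{tr}\Sigma=p$, $M^{-1}I_p\preceq\Sigma\preceq MI_p$, and $p$ exceeds a number $p_0(M)$. Then two runs of Algorithm 2, followed by one run of Algorithm 1, achieve (8) with the same probability in time $\mathrm{poly}(n)$. No initial estimate is needed.*

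## 6 Proofs

### 6.1 Some Lemmas

The lemmas below are proved in Section 6.5. We attach a class of sets $\mathcal S$ to each network.

For $\mathcal H_{\rm sq}$, the class consists of Boolean combinations of at most eight sets $\{v^T\phi>0\}$. Its VC dimension is $O(m)$.

For $\mathcal H_{\rm relu}$, it consists of Boolean combinations of at most three sets $\{x:v^T\Phi(Ax+b)>y\}$, with $v,A,b,y$ arbitrary. A piecewise linear network of bounded depth with $k$ parameters has VC dimension $O(k\log k)$ [2]. Hence this class has VC dimension at most $(2p)^C\log^2(2/\beta)$.

**Lemma 6.1.** *Let $\mathcal S$ have VC dimension at most $V\ge1$, and suppose that $\delta_n=\sqrt{(V+\log(1/\beta))/n}\le1$. With probability at least $1-\beta$, every $E\in\mathcal S$ satisfies*
$$|\mathbb P_n(E)-P(E)|\le C\delta_n,\qquad \mathbb P_n(E)\ge P(E)-C\delta_nP(E)^{1/4}.$$

**Lemma 6.2.** *Assume Condition 2.1 and the event of Lemma 6.1. Let $h\ge0$ satisfy $\|h\|_{10}\le C$, and let it have the form $(v^T\phi)^2$ for $\mathcal H_{\rm sq}$ or $v^T\Phi$ for $\mathcal H_{\rm relu}$. Under (1), the inequalities (4) hold for all $q$, with $h$ in place of $h_\theta$ and $\delta=C(\epsilon+\delta_n)$. Under (2), they hold with $\delta=C(\epsilon\log^2(e/\epsilon)+\delta_n)$, provided that $P_*(h>y)\le Ce^{-c\sqrt y}$.*

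**Lemma 6.3.** *Suppose that $m\le n$ for $\mathcal H_{\rm sq}$, or that $H,p\le n$ for $\mathcal H_{\rm relu}$. For any data, generator and current weights, an update with minibatches of size $\mathrm{poly}(n)$ is $\iota$-effective with probability at least $1-e^{-2n}$. Here $\iota=1/\mathrm{poly}(n)$ and $\iota\le\kappa$.*

**Lemma 6.4.** *Fix $\alpha\in(0,1)$, and let $H\ge(2p)^{C}\log(2/\beta)$, where $C$ depends on $\alpha$ and $C_0$. The following holds with probability at least $1-\beta$. For every polynomial $h$ of degree at most four whose coefficients have absolute sum at most $5p^2$, there is a $v$ with $\|v\|\le1$ and $\sup_x|v^T\Phi(x)-h(\bar x)|\le\alpha$.*

**Lemma 6.5.** *Consider any of the three pairs of generator and features in Sections 4 and 5. Let $\theta_0$ be the parameter of $P_0=N(0,I_p)$. There are absolute constants $c_0$ and $K$ such that Conditions 2.1 and 3.1 hold whenever $\|\theta^*-\theta_0\|\le c_0$. For network sizes as in Lemma 6.3 and $\theta\in\Theta$, back-propagation on a minibatch of size $\mathrm{poly}(n)$ estimates $\nabla_\theta F$ to within $\kappa$ with probability at least $1-e^{-2n}$.*

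### 6.2 Proofs of Theorem 2.1 and Theorem 2.2

*Proof of Theorem 2.1.* We have $\partial_tS(t,1)=(1-t)G''(t)$ and $\partial_tS(t,0)=-tG''(t)$. Therefore
$$F(\theta,q)=\mathbb P_ns_1(\psi(rq))-P_\theta s_0(\psi(rq)),$$
where $s_0(0)=s_1(0)=0$ and, with $t=\mathsf{sigmoid}(\kappa z)$,
$$s_1'(z)=\frac{8t(1-t)^2G''(t)}{G''(1/2)},\qquad s_0'(z)=\frac{8t^2(1-t)G''(t)}{G''(1/2)}.$$
On $[-1,1]$ these functions satisfy
$$|s_j'-1|+|s_j''|\le C\kappa,\qquad |s_j|\le2. \tag{9}$$

Write $\nu=P_*-P_\theta$ and $\Delta=\Delta(\theta)$. Apply Taylor's formula to $\ell_\theta$ along the segment from $\theta$ to $\theta^*$. Condition 2.1 and Hölder's inequality give
$$|\nu g|\le K\Delta\|g\|_{4/3},\qquad P_\theta|g|\le K\|g\|_{4/3}. \tag{10}$$
For $|g|\le2$, they also give
$$\|\nabla_\theta P_\theta g\|\le2K,\qquad |\nu g-\langle\nabla_\theta P_\theta g,\theta^*-\theta\rangle|\le K\Delta^2. \tag{11}$$

Put $y=rq$, so that $\|y\|_2\le rK$. By (4) and (9),
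$$|F(\theta,q)-\nu\psi(y)|\le C\delta. \tag{12}$$
Together with (10), this proves the upper bound in (5). Next take $g=s_0(\psi(y))$. Then $\nabla_\theta F=-\nabla_\theta P_\theta g$ and $|\nu g-F|\le C\delta$, so (11) proves (6).

For the lower bound in (5), define the linear functional
$$\Lambda(h)=\mathbb P_n[s_1'(\psi(y))\psi'(y)h]-P_\theta[s_0'(\psi(y))\psi'(y)h].$$
Then $\mathsf{gap}(\theta,q)\ge r\Lambda(h_\theta)-r\Lambda(q)$. We bound the two terms separately.

*The witness direction.* Since $\psi'(y)h_\theta\ge0$ everywhere, (9) and the last inequality of (4) give
$$\Lambda(h_\theta)\ge(1-C\kappa)\big(P_*[\psi'(y)h_\theta]-\delta\big)-(1+C\kappa)P_\theta[\psi'(y)h_\theta]\ge\nu[\psi'(y)h_\theta]-C\delta.$$
By (3), $0\le1-\psi'(y)\le\min(1,3|y|)\le(3|y|)^{1/2}$. Consequently,
$$\|(1-\psi'(y))h_\theta\|_{4/3}\le\|1-\psi'(y)\|_4\|h_\theta\|_2\le(3rK)^{1/2}K.$$
Condition 2.2 and (10) now yield
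$$\Lambda(h_\theta)\ge\Delta/K-2K^{5/2}r^{1/2}\Delta-C\delta. \tag{13}$$

*The current direction.* Since $|y\psi'(y)|\le1$, (4) and (9) give $r\Lambda(q)\le\nu[y\psi'(y)]+C\delta$. The function $\psi(y)-y\psi'(y)$ vanishes at zero and has derivative $-y\psi''(y)$. Thus
$$|\psi(y)-y\psi'(y)|\le\min(2,\tfrac32y^2)\le2|y|^{3/2},$$
and its $L^{4/3}$ norm is at most $2(rK)^{3/2}$. By (10) and (12),
$$r\Lambda(q)\le F(\theta,q)+2K^{5/2}r^{3/2}\Delta+C\delta. \tag{14}$$

Our choice of $r$ gives $4K^{5/2}r^{1/2}=1/(2K)$. Combining (13) and (14), we obtain $\mathsf{gap}\ge a\Delta-F-C\delta$, which is the lower bound in (5). For the last assertion, note that $K\Delta^2\le a\Delta/2$ when $\Delta\le2\rho$. Hence (5) and (6) give $0\ge a\Delta/2-C\delta$. ∎

*Proof of Theorem 2.2.* Let $C_1$ be the constant in (5), and define the deficit
$$e(\theta,q)=a\Delta(\theta)-C_1\delta-\kappa-F(\theta,q).$$
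If $e>0$, then $\mathsf{gap}>\kappa$ by (5). An effective update therefore replaces $e$ by at most $\max(e-\iota,\kappa)$.

Within $\Theta$, (11) gives $\|\hat g_t\|\le3K$. A generator step thus changes $e$ by at most $9K^2\gamma\le\iota/2$. As long as the iterates stay in $\Theta$, the numbers $e_t=e(\theta_t,q_t)$ satisfy
$$e_{t+1}\le\max(e_t-\iota/2,\,2\kappa),\qquad e_0\le5.$$
During the first $t_0=\lceil10/\iota\rceil$ iterations, the generator moves by at most $3K\gamma t_0\le\rho$. Hence $\Delta_t:=\Delta(\theta_t)\le2\rho$ for $t\le t_0$.

Now let $t\ge t_0$, and suppose that $\Delta_s\le2\rho$ for all $s\le t$. Then $e(\theta_t,q_{t+1})\le2\kappa$, and (6) gives
$$\langle\hat g_t,\theta_t-\theta^*\rangle\ge a\Delta_t/2-C\delta.$$
Since $\gamma\le\delta$, it follows that
$$\Delta_{t+1}^2\le\Delta_t^2-\gamma a\Delta_t+C\gamma\delta.$$
If $\Delta_t\ge C_2\delta$ for a large constant $C_2$, this implies $\Delta_{t+1}\le\Delta_t-\gamma a/4$. Otherwise $\Delta_{t+1}\le(C_2+3K)\delta\le2\rho$. In both cases the induction continues, and
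$$\Delta_t\le\max\big(2\rho-(t-t_0)\gamma a/4,\ (C_2+3K)\delta\big).$$
This proves the theorem. ∎

### 6.3 Proofs of Proposition 3.1, Theorem 3.1 and Theorem 3.2

*Proof of Proposition 3.1.* Take $Q=N(0,(M+1)I_p/\epsilon)$. The covariance $\Sigma_P$ of $P$ then satisfies $\Sigma_P-\Gamma\succeq I_p$. Set $u_j=0$ for all $j$, $b_1=-1$, and $b_j=1$ for $j\ge2$. Choose $w_1<0$ and $w_2,\dots,w_H>0$ such that $\sum_jw_j\,\mathsf{sigmoid}(b_j)=0$ and $\sum_j|w_j|\le\kappa$. Then $T\equiv1/2$, so the objective equals $-\log4$ for every $\Gamma$.

Concavity gives $\log\mathsf{sigmoid}(z)\le-\log2+z/2$. At arbitrary weights, the objective is therefore at most $-\log4+\frac12\sum_jw_jg(u_j,b_j)$, where
$$g(u,b)=(P-N(0,\Gamma))\,\mathsf{sigmoid}(u^Tx+b)=\tfrac12\mathsf{sigmoid}''(b)\,u^T(\Sigma_P-\Gamma)u+O(\|u\|^3).$$
The remainder is uniform in $b$. Near the chosen weights, $w_j\,\mathsf{sigmoid}''(b_j)$ is negative and bounded away from zero. Hence each term $w_jg(u_j,b_j)$ is nonpositive in a neighborhood of those weights. ∎

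*Proof of Theorem 3.1.* Let $v$ be a unit vector in the direction of $\nu\varphi$, and put
$$h_0=(1+tv^T\varphi)^2,\qquad t=K^{-4}.$$
By Condition 3.1 and (10),
$$\|h_0\|_{10}\le4,\qquad \nu h_0\ge(2t/K-t^2K^3)\Delta=\Delta/K^5. \tag{15}$$
The function $h_\theta=h_0/(1+t^2)+\lambda\|\phi\|^2$ is nonnegative and belongs to $\mathcal H_{\rm sq}$. We have
$$\lambda\,\big|\nu\|\phi\|^2\big|\le\lambda mK^3\Delta=\Delta/(4K^5),$$
so $\nu h_\theta\ge\Delta/(4K^5)$. Also $\|q\|_{10}\le2K^2$ for all $q\in\mathcal H_{\rm sq}$. Hence Condition 2.2 holds with $K'=4K^5$, and Condition 2.1 remains true with this larger constant.

The witness is a nonnegative combination of functions $(v^T\phi)^2$ with $\|v\|=1$, of total weight at most two. Lemmas 6.1 and 6.2 therefore give $C\delta$-regularity with probability at least $1-\beta/2$. By Lemma 6.3, all updates are effective except with probability $\mathrm{poly}(n)e^{-2n}\le\beta/2$. Theorem 2.2 finishes the proof. ∎

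*Proof of Theorem 3.2.* By Hoeffding's inequality, $\|\hat\Omega-P_0\Phi\Phi^T\|_{\rm op}\le1/2$ except with probability $e^{-2n}$. On this event, every $q\in\mathcal H_{\rm relu}$ has $\|q\|_2\le1$. Moreover,
$$v^T\Phi\in\mathcal H_{\rm relu}\quad\text{whenever}\quad\tfrac32\|v\|^2+\|v^T\Phi\|_2^2\le1.$$

Take $h_0$ from (15) and $\alpha=1/(6K^6)$. The coefficients of $h_0+\alpha$ have absolute sum at most $5p^2$. Lemma 6.4 gives a function $h=v^T\Phi$ with $\|v\|\le1$ and
$$0\le h_0(\bar x)\le h(x)\le h_0(\bar x)+2\alpha\quad\text{for all }x.$$
Both $h_0(x)$ and $h_0(\bar x)$ are at most $C(p+\|x\|^2)^2$, and they agree unless $\|x\|>C_0\sqrt p$. By the Cauchy–Schwarz inequality and Gaussian concentration, their $L^{10}$ distance is at most $Cp^2e^{-(C_0-1)^2p/40}$. This is at most $\alpha$ for large $C_0$.

Thus $\|h-h_0\|_{10}\le3\alpha$. It follows from (10) and (15) that $\nu h\ge\Delta/(2K^5)$ and $\|h\|_{10}\le4.5$. Consequently $h_\theta=h/5$ belongs to $\mathcal H_{\rm relu}$, and Condition 2.2 holds with $K'=10K^5$. Lemmas 6.1–6.3 and Theorem 2.2 now apply as before. ∎

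### 6.4 Proofs of Theorem 4.1 and Theorem 5.1

*Proof of Theorem 4.1.* At stage $j$, the vectors $X_i+\sigma_jZ_{ij}$ are i.i.d. They follow the same contamination model as the original data, with clean law $N(\mu,\Sigma_j)$, where $\Sigma_j=\Sigma+\sigma_j^2I_p$. Apply Lemma 6.1 to each of these samples. Use failure probability $\beta/4$ at the last stage and $\beta/(4J+4)$ at each earlier stage.

In every case, the class $\mathcal S$ is invariant under invertible affine maps. For $\mathcal H_{\rm sq}$ this is because the features span all polynomials of degree at most two, or at most one in case (b). The inequalities of Lemma 6.1 therefore remain valid after a standardization that depends on the data. In case (c), we draw the bottom layer once, and the event of Lemma 6.4 does not involve the data. In case (d), the tail condition of Lemma 6.2 holds because quadratic polynomials of a Gaussian vector are sub-exponential. The remaining failures, from minibatches and weight noise, have total probability at most $J\,\mathrm{poly}(n)e^{-2n}\le\beta/4$. We work outside all these failure events.

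Let $\rho_1$ be a small constant. We prove by induction that
$$d(\mu_j,\Gamma_j;\mu,\Sigma_j)\le\rho_1. \tag{16}$$
For $j=0$, the left side is at most $\sqrt M/\sigma_0+M\sqrt p/\sigma_0^2$. This is at most $\rho_1$ because $\sigma_0^2\ge CM\sqrt p$.

Assume (16). Then $\Gamma_j$ is positive definite, and the standardized clean law is $N(\eta^*,B^{*2})$ with $(\eta^*,B^*)$ within $C\rho_1$ of $(0,I_p)$. For small $\rho_1$, Lemma 6.5 applies and $\Delta(\theta_0)\le\rho$. The witnesses of Section 6.3, Lemma 6.2 and Theorem 2.2 then give parameter error at most $C\delta(\beta/J)$. At the last stage the error is at most $C\delta(\beta)$.

Near $(0,I_p)$, the loss $d$ is at most a constant times the parameter error. By affine invariance, the same bounds hold for $d(\hat\mu,\hat\Sigma;\mu,\Sigma_j)$. In particular, this loss is at most $\rho_1/2$. Finally,
$$\Gamma_{j+1}-\Sigma_{j+1}=\hat\Sigma-\Sigma_j,\qquad \Sigma_{j+1}\succeq\Sigma_j/2.$$
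For $j=J$, the second relation uses $\sigma_J^2I_p\preceq\Sigma$. Reducing the noise therefore at most doubles the loss, which proves (16) for $j+1$. The last stage has $\Sigma_{J+1}=\Sigma$ and gives the theorem. ∎

*Proof of Theorem 5.1.* (i) The discriminator sees only directions. The direction of a clean observation has the same law as that of $B^*Z$, where $B^*=p\Sigma^{1/2}/\mathrm{tr}\,\Sigma^{1/2}$. Also $\|B^*-I_p\|_{\rm F}\le Cc_1$. Lemma 6.5 and Theorem 3.1 give $\|\hat B-B^*\|_{\rm F}\le C\delta$, which implies (8).

(ii) Split the sample into three parts of nearly equal size.

*First part.* Replace each $X$ by $\sqrt pX/\|X\|$. A clean observation then has the law of $\sqrt pY/\|Y\|$ with $Y\sim N(0,\Sigma)$, and
$$\mathbb E\big\|\sqrt pY/\|Y\|-Y\big\|\le\frac{\mathbb E|p-\|Y\|^2|}{\sqrt p}\le\sqrt{\frac{2\,\mathrm{tr}\Sigma^2}{p}}\le\sqrt{2M}.$$
After $N(0,\sigma^2I_p)$ noise is added, the law of the data is therefore within total variation $\epsilon+\sqrt M/\sigma$ of $N(0,\Sigma+\sigma^2I_p)$. The proof of Theorem 4.1(d) uses only such a bound for the noisy law at each stage.

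Run Algorithm 2 until $\sigma_j^2\in[C_3M,2C_3M]$, for a large constant $C_3$, and subtract $\sigma_j^2I_p$ from its output. Then clip the eigenvalues to $[1/M,M]$. Clipping is a Frobenius projection onto a convex set containing $\Sigma$. The resulting matrix $\Gamma$ thus satisfies $\|\Gamma-\Sigma\|_{\rm F}\le CM$.

*Second part.* The scatter matrix $\Sigma'$ of $X'=\Gamma^{-1/2}X$, normalized to have trace $p$, has eigenvalues in $[M^{-4},M^4]$. It also satisfies $\|\Sigma'-I_p\|_{\rm F}\le CM^4$. Replace each $X'$ by $\chi_pX'/\|X'\|$, with an independent chi-distributed radius.

The resulting clean law and $N(0,\Sigma')$ have the same distribution of directions. Given the direction $u$, their squared radii are distributed as $\chi_p^2$ and $\tau\chi_p^2$, where $\tau=1/(u^T\Sigma'^{-1}u)$. The variable $\tau$ has the law of $U^T\Sigma'U$. Hence the Kullback–Leibler divergence of $N(0,\Sigma')$ from the clean law is
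$$\frac p2\,\mathbb E(\tau-1-\log\tau)\le C_Mp\,\mathbb E(\tau-1)^2=\frac{2C_M\|\Sigma'-I_p\|_{\rm F}^2}{p+2},$$
where $C_M$ depends only on $M$. By Pinsker's inequality, the total variation distance is below any prescribed constant once $p\ge p_0(M)$. Theorem 4.1(d), with $M^4$ in place of $M$, then estimates $\Sigma'$ to relative Frobenius error $c_1/2$.

*Third part.* Standardize by both estimates and apply (i). The loss in (8) is unchanged when we return to the original coordinates. ∎

### 6.5 Proofs of Auxiliary Lemmas

*Proof of Lemma 6.1.* We use the standard local bound for VC classes, which follows from [14, Theorem 3.1] and Talagrand's inequality [3]. If all sets in a class of VC dimension at most $V$ have probability at most $s^2\le1$, then
$$\sup_E|\mathbb P_n(E)-P(E)|\le C\big(s\sqrt{z/n}+z/n\big),\qquad z=V\log(e/s)+x,$$
with probability at least $1-e^{-x}$.

Apply this with $s^2=2^{-j}$ and $e^{-x}=\beta2^{-j-1}$, for all $j\ge0$. When $2^{-j}\ge\delta_n^2$, the right side is at most
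$$C(j+1)2^{-j/2}\delta_n\le C2^{-j/4}\delta_n.$$
Taking $j=0$ gives the first claim. If $P(E)\ge\delta_n^2$, the second claim follows by choosing $j$ with $2^{-j-1}<P(E)\le2^{-j}$. If $P(E)<\delta_n^2$, then $P(E)-\delta_nP(E)^{1/4}\le0$ and there is nothing to prove. ∎

*Proof of Lemma 6.2.* For $\mathcal H_{\rm sq}$, write $rq=\phi^TA\phi$ and $\omega=(1+2rq)^{-1/2}$. Let $g\sim N(0,A)$, and let $Y$ be an independent standard exponential variable. Then
$$\omega(x)=\mathbb Ee^{-(g^T\phi(x))^2}=\Pr\{(g^T\phi(x))^2\le Y\}.$$
Thus $\omega$ is an average of indicators of slabs in feature space, and $\omega^3$ is an average of indicators of intersections of three slabs. Moreover,
$$\psi(rq)=1-\omega,\qquad \psi'(rq)=\omega^3,\qquad rq\,\psi'(rq)=(\omega-\omega^3)/2.$$
For $\mathcal H_{\rm relu}$, the functions $\tanh y$ and $y\tanh'y$ have bounded variation, and $\tanh'y$ is an average of indicators of intervals.

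For both networks, the first two inequalities in (4) now follow from $\sup_{E\in\mathcal S}|\mathbb P_n(E)-P_*(E)|\le\epsilon+C\delta_n$. For the third, it suffices to bound $(\mathbb P_n-P_*)[\mathbf 1_Eh]$ from below for each set $E$ in the representation of $\psi'(rq)$. The sets $E_y=E\cap\{h>y\}$ belong to $\mathcal S$.

The map $\pi\mapsto(\pi-C\delta_n\pi^{1/4})_+$ is nondecreasing. Lemma 6.1 therefore gives
$$\mathbb P_n(E_y)\ge\pi-C\delta_n\pi^{1/4}\quad\text{for every }0\le\pi\le P(E_y).$$
Under (1), take $\pi=(1-\epsilon)P_*(E_y)$ and integrate over $y>0$. We obtain
$$(\mathbb P_n-P_*)[\mathbf 1_Eh]\ge-\epsilon P_*h-C\delta_n\int_0^\infty P_*(h>y)^{1/4}dy\ge-C(\epsilon+\delta_n).$$
The last step uses Markov's inequality and $P_*h^5\le\|\ell_{\theta^*}\|_2\|h\|_{10}^5\le C$.

Under (2), take $\pi=(P_*(E_y)-\epsilon)_+$ instead. The term $\epsilon P_*h$ is then replaced by
$$\int_0^\infty\min(\epsilon,P_*(h>y))\,dy\le C\epsilon\log^2(e/\epsilon).\qquad∎$$

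*Proof of Lemma 6.3.* *The ReLU network.* The function $f(w)=F(\theta,q_w)$ has an $L$-Lipschitz gradient with $L=CHR^2$, and the step size is $1/L$. By Hoeffding's inequality, a minibatch of polynomial size gives $\|\hat g-\nabla f(w)\|\le\zeta:=\kappa^2/(64L)$ with the required probability.

The projected step maximizes $\langle\hat g,w'-w\rangle-\frac L2\|w'-w\|^2$ over the unit ball. Compare it with the point a fraction $s$ of the way toward a maximizer in the definition of the gap. This gives
$$f(w^+)-f(w)\ge\max_{0\le s\le1}\big(s\cdot\mathsf{gap}-2Ls^2\big)-4\zeta.$$
The choices $s=0$ and $s=\kappa/(4L)$ show that the update is effective with $\iota=\kappa^2/(16L)$.

*The square network.* Put $\Psi(A)=F(\theta,\phi^T(A+\lambda I)\phi)$ and $f(W)=\Psi(W^TW/\|W\|_{\rm F}^2)$. For $k=1,2$, the functions $y^k(s_j\circ\psi)^{(k)}(y)$ are bounded on $[0,\infty)$. Also $\|\phi\|^2\le q/\lambda$. Hence any observation, however large, contributes at most $C/\lambda$ to the gradient of $\Psi$ and at most $C/\lambda^2$ to its Hessian, uniformly over $A\succeq0$.

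For $\|W\|_{\rm F}=1$ and $A=W^TW$, define $D(W)=\nabla\Psi(A)-\langle\nabla\Psi(A),A\rangle I$. Then
$$\nabla f(W)=2WD(W),\qquad \mathsf{gap}=\lambda_{\max}(D(W)).$$
A minibatch gradient has the form $2W\hat D$, where $\hat D$ is symmetric and $\langle W,W\hat D\rangle=0$. Our choice of $N$ ensures the following:

- The matrices $D$ and $\hat D$ have operator norm at most $N/2$.
- The maps $f$ and $D$ are $N$-Lipschitz on the unit sphere, with $D$ measured in operator norm.
- The Hessian of $f$ has norm at most $N$ on $\{\|W\|_{\rm F}\ge1\}$.

By Hoeffding's inequality, we may also assume that $\|\hat D-D\|_{\rm op}\le N^{-6}$ at every step, except with probability $e^{-3n}$.

Let $\Xi$ be the added noise, and let $W_0$ be the normalization of $W+\Xi$. Then $\|W_0-W\|_{\rm F}\le2N^{-11}$, so $f$ and the gap change by at most $2N^{-10}$. With $g_t=\|W_t\hat D_t\|_{\rm F}$, the subsequent steps are
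$$W_{t+1}=\frac{W_t(I+\hat D_t/N)}{(1+g_t^2/N^2)^{1/2}}. \tag{17}$$
The normalization in (17) is a projection onto the unit ball, so $\|W_{t+1}-W_t\|_{\rm F}\le g_t/N$. Since $f$ is scale invariant, Taylor's formula gives
$$f(W_{t+1})-f(W_t)\ge\frac{2g_t^2-2N^{-6}g_t-g_t^2/2}{N}\ge\frac{g_t^2-2N^{-12}}N.$$
Put $\mathcal E=N^{-1}\sum_{t<N^3}g_t^2$. The whole update increases $f$ by at least $\mathcal E-4N^{-10}\ge-\kappa$. It is therefore effective with $\iota=N^{-9}$, unless the initial gap is at least $\kappa$ and $\mathcal E\le N^{-8}/64$. We show that this exceptional event forces $W_0$ to be almost singular.

On that event, the Cauchy–Schwarz inequality gives $\|W_t-W_0\|_{\rm F}\le N\sqrt{\mathcal E}\le N^{-3}/8$ for all $t\le N^3$. Each factor $I+\hat D_t/N$ is then within $1/(4N^3)$, in operator norm, of the positive definite matrix $I+D(W_0)/N$. Since $\kappa\ge1/N$, the norm $b$ of the latter matrix is at least $1+1/(2N^2)$. Expanding the product, we get
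$$\Big\|\prod_{t<N^3}(I+\hat D_t/N)\Big\|_{\rm op}\ge2b^{N^3}-\Big(b+\frac1{4N^3}\Big)^{N^3}\ge(2-e^{1/4})b^{N^3}\ge0.7e^{N/4}.$$
The denominators in (17) have product at most $e^{\mathcal E/(2N)}\le2$. Since $\|W_{N^3}\|_{\rm op}\le1$, the least singular value of $W_0$ is at most $3e^{-N/4}$.

Consequently, some row of $W+\Xi$ lies within $6\sqrt m\,e^{-N/4}$ of the span of the other rows. Condition on those rows, and take a unit vector orthogonal to them. One of its coordinates has absolute value at least $m^{-1/2}$. Its inner product with the remaining row therefore has density at most $\sqrt mN^{12}/2$. A union bound over the rows shows that the exceptional event has probability at most $6m^2N^{12}e^{-N/4}\le e^{-3n}$. ∎

*Proof of Lemma 6.4.* Let $x^{\mathbf j}$ be a monomial of degree $k\le4$, and let $\mathrm{He}_{\mathbf j}$ be the corresponding product of Hermite polynomials. Gaussian integration by parts gives
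$$k!\,x^{\mathbf j}=\mathbb E[\mathrm{He}_{\mathbf j}(Z)(Z^Tx)^k].$$
Conditioning on $u=Z/\|Z\|$ expresses $x^{\mathbf j}$ as an average of $(u^Tx)^k$, with a weight bounded by $Cp^4$.

For $f(y)=y^k$ and $|y|\le R$, we have
$$f(y)=f(-R)+f'(-R)(y+R)+\int_{-R}^Rf''(-b)\,\mathsf{ReLU}(y+b)\,db.$$
For $b\in[R,2R]$, we have $\mathsf{ReLU}(y+b)=y+b$. The affine part above is therefore the integral of $\mathsf{ReLU}(y+b)$ against an affine weight on $[R,2R]$, of size polynomial in $R$. Combining the two representations gives
$$x^{\mathbf j}=\mathbb E[c_{\mathbf j}(u,b)\,\mathsf{ReLU}(u^Tx+b)]\quad\text{for }\|x\|\le R,\qquad |c_{\mathbf j}|\le(2p)^{C}.$$

Take $v_l=c_{\mathbf j}(u_l,b_l)/H$, so that $\|v\|\le(2p)^C/\sqrt H$. By symmetrization and contraction, the expected uniform error over $\|x\|\le R$ is at most $CR\|c_{\mathbf j}\|_\infty/\sqrt H$. Apply the bounded differences inequality and a union bound over the monomials. With probability at least $1-\beta$, all these errors are at most $(2p)^C\sqrt{\log(2/\beta)/H}$. The lemma follows by linearity. ∎

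*Proof of Lemma 6.5.* For the generator $\eta+BZ$,
$$\log\ell_\theta(x)=-\tfrac12\langle B^{-2}-I,xx^T-I\rangle+\eta^TB^{-2}x-\tfrac12\eta^TB^{-2}\eta-\mathrm{tr}\big[\log B+\tfrac12(B^{-2}-I)\big].$$
The trace term vanishes at $B=I$ and has gradient $B^{-1}-B^{-3}$. On a small ball around $\theta_0$, it follows that $\log\ell_\theta$ is a quadratic polynomial with $L^2$ norm $O(\|\theta-\theta_0\|)$. Its first two derivatives in any unit direction are quadratic polynomials with $L^2$ norm $O(1)$. All these constants are absolute.

Gaussian hypercontractivity states that $\|f\|_k\le(k-1)\|f\|_2$ for quadratic $f$ and $k\ge2$. Expanding the exponential gives $\|\ell_\theta\|_8\le2$ on a sufficiently small ball. Hölder's inequality then proves Condition 2.1. The other two generators are restrictions of this one to affine subspaces.

The moment bound in Condition 3.1 follows from hypercontractivity for the polynomial features. For the features in (7), it follows from Jensen's inequality, because $\varphi(Z)=\mathbb E[ZZ^T-I\mid Z/\|Z\|]$.

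In the three cases, the derivative of $\theta\mapsto P_\theta\varphi$ at $\theta_0$ is
$$(e,E)\mapsto(e,2E),\qquad e\mapsto e,\qquad E\mapsto\mathbb E[\varphi(Z)Z^TEZ]=\frac{2p}{p+2}E\quad(\mathrm{tr}E=0).$$
None of these maps decreases norms. The second derivative of $\theta\mapsto P_\theta\varphi$ is bounded by an absolute constant, by the bounds already proved. Hence $\|P_\theta\varphi-P_{\theta'}\varphi\|\ge\|\theta-\theta'\|/2$ on a ball of absolute radius around $\theta_0$. Taking $c_0$ and $1/K$ to be at most one third of this radius gives Condition 3.1.

Finally, the back-propagated gradient of $s_0(\psi(rq(\eta+BZ)))$ is unbiased for $-\nabla_\theta F$. Its norm is at most $\mathrm{poly}(n)(1+\|Z\|)^4$. Truncating at $\|Z\|\le n$ and applying Hoeffding's inequality proves the last claim. ∎
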